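\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A dichotomy for equivalent Lipschitz surrogates of\\ simultaneously structured matrix and tensor problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which sums of rank and zero-norm terms have a tractable equivalent Lipschitz surrogate. The terms act on one matrix or tensor. Each is the rank of an unfolding, a (group) zero-norm, or the total rank of a family of slices, and is described by a separation of the modes. If the separations are nested, the surrogates of Liu, Bi and Pan are exact. If two separations cross, then every equivalent surrogate with at most exponential Lipschitz constants, whatever its form, is $\ER$-hard, and hence NP-hard, merely to \emph{evaluate}. The same criterion governs error bounds and low-rank approximation. Nested families have a Lipschitz error bound and a quasi-optimal truncation. All other families have no H\"older error bound with a dimension-free exponent, and their best approximation error is $\ER$-hard to estimate within any exponential factor. This is a converse to the hierarchical SVD.
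\end{abstract}

\section{Introduction}\label{sec1}

We study optimization problems in which one unknown is required to be simple in several senses at once. Examples are matrices that are both sparse and of low rank \cite{Oymak,FGJR}, and tensors with several unfoldings of low rank \cite{Kraemer,YLZZ}. The natural regularizer is a weighted sum of ranks and zero-norms. It is discontinuous, so algorithms usually work with a continuous surrogate, and one would like the surrogate to leave the global solutions unchanged.

\medskip

For a single term this can be done. Liu, Bi and Pan \cite{LBP} rewrite the problem as a mathematical program with an equilibrium constraint (MPEC), prove a global exact penalty, and obtain explicit equivalent Lipschitz surrogates that include SCAD and capped $\ell_1$. Related exact relaxations appear in \cite{SBA,Carlsson,YZ}. A rank and a zero-norm acting on \emph{different} variables can also be handled \cite{LBP,LBT}. The case $\rank(X)+\lambda\|X\|_0$, where both regularize the same matrix, is left open in \cite[Section 6]{LBP}.

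\medskip

The difficulty is to bound the distance to an intersection of structured sets by the distances to the individual sets. Sufficient conditions for such error bounds are given in \cite{BP,QPL}. For rank-constrained affine sets, a H\"older bound with an exponentially small exponent is proved in \cite{CSZ}. For unfoldings arranged in a tree, the higher-order, hierarchical and tensor-train SVDs give Lipschitz bounds \cite{DDV,Grasedyck,Oseledets}. These results do not tell us whether the remaining cases simply need a better construction.

\medskip

Our main result, Theorem \ref{main}, answers this question for all sums of unfolding ranks, slice ranks and the associated group zero-norms. Each term corresponds to a separation of the modes. Unless ${\rm P}=\ER$, \emph{a polynomial-time computable equivalent Lipschitz surrogate exists if and only if the separations are nested.} Here $\ER\supseteq{\rm NP}$ is the class of problems reducible to the solvability of real polynomial systems, and Lipschitz constants may grow exponentially. The negative half assumes nothing about the form of the surrogate and uses only the least squares loss. We also exclude data-dependent reformulations with extra variables, unless ${\rm NP}=\ER$, and we exclude the surrogates of \cite{LBP} unconditionally.

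\medskip

Earlier hardness results are about \emph{solving} structured problems. Exact projection onto bisparse matrices is NP-hard \cite{FGJR}, and low-rank optimization under additional hard constraints is $\ER$-complete \cite{BCP}. Such results do not rule out a simple surrogate, since a surrogate may be hard to minimize. Indeed, row and column sparsity fall on the positive side of our dichotomy. What we prove hard is computing one value of the surrogate, although the regularizer itself is computable by Gaussian elimination. The obstruction also differs from the nonclosedness of tensor networks with loops \cite{LQY}, because all our sets are closed.

\medskip

The positive half adapts the successive truncation argument of \cite{DDV,Grasedyck,Oseledets}. For the negative half we reduce every crossing to one of four patterns, and show that each pattern can encode any polynomial system without the help of side constraints. We borrow three ideas: the encoding of arithmetic by incidences, due to von Staudt, Mn\"ev and Shor \cite{Mnev,Shor}; the shrinking of a solution set by repeated squaring, as in \cite{AM}; and the link between tensor rank conditions and commutators, which goes back to Strassen \cite{Strassen}. The language of nested separations comes from the theory of tree-decompositions \cite{RS}.

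\bigskip
\noindent
{\bf Notations.} The order $d$ is fixed. A format is a vector ${\bf n}=(n_1,\ldots,n_d)$ of positive integers, $\R^{\bf n}$ is the corresponding space of tensors, and $N=n_1\cdots n_d$. The norm $\|\cdot\|$ and all distances are Euclidean. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. We write $e_i$ for the unit vectors and ${\bf 1}$ for the vector of ones.

Following \cite{LBP}, let $\phi$ be convex and continuous on $[0,1]$, with minimum $0$, $\phi(1)=1$ and $a:=\phi'_-(1)<\infty$. Put $\theta(s)=\min_{0\le z\le1}\{\phi(z)+s(1-z)\}$, which is $s-\psi^*(s)$ in their notation. The function $\theta$ is concave, nondecreasing and $1$-Lipschitz, with $\theta(0)=0$ and $\theta(s)=1$ for $s\ge a$. Hence
\begin{equation}\label{theta}
\min(1,s/a)\le\theta(s)\le\min(1,s)\qquad(s\ge0).
\end{equation}

\section{Simultaneous regularizers and their surrogates}\label{sec2}

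A \emph{separation} is a pair $\tau=(A,B)$ of disjoint, possibly empty, sets of modes. Let $S$ be the set of the remaining modes. Fixing the indices in $S$ turns $X\in\R^{\bf n}$ into a matrix, called a slice, whose rows are indexed by the modes in $A$ and whose columns are indexed by the modes in $B$. Let $X^\tau$ be the block diagonal matrix of all these slices. The map $X\mapsto X^\tau$ is a linear isometry, and swapping the sides $A$ and $B$ only transposes $X^\tau$.

If $S=\emptyset$, then $\rank X^\tau$ is the rank of the unfolding $A|B$. If $A$ or $B$ is empty, it counts the nonzero slices and is a group zero-norm. If both are empty, it is $\|X\|_0$.

Fix a nonempty family $\cT$ of separations and rational weights $\lambda_\tau>0$. Put $\lambda_0=\min_\tau\lambda_\tau$ and
\[
R(X)=\sum_{\tau\in\cT}\lambda_\tau\rank X^\tau,\qquad
P_\varrho(X)=\sum_{\tau\in\cT}\lambda_\tau\sum_i\theta\big(\varrho\,\sigma_i(X^\tau)\big).
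\]
Thus $P_\varrho$ is the surrogate obtained from the mechanism of \cite{LBP}. Note that $R\le\overline R:=N\sum_\tau\lambda_\tau$. For a vector $t=(t_\tau)$ of nonnegative integers, define the closed cones
\[
\Lambda_t^\tau=\{X:\rank X^\tau\le t_\tau\},\qquad \Lambda_t=\bigcap_{\tau\in\cT}\Lambda_t^\tau .
\]

\begin{definition}
Two separations $(A,B)$ and $(A',B')$ are nested if $A\subseteq A'$ and $B\supseteq B'$, possibly after swapping the sides of one or both. Otherwise they cross. The family $\cT$ is nested if no two of its members cross.
\end{definition}

To make the negative results strong, we ask a surrogate to be exact only for the denoising loss, and we ask for much less than Lipschitz continuity.

\begin{definition}
A function $P:\R^{\bf n}\to\R$, normalized by $P(0)=0$, is an equivalent surrogate if for every $M\in\R^{\bf n}$ the problems
\begin{equation}\label{prox}
v_R(M)=\min_X\Big\{\tfrac12\|X-M\|^2+R(X)\Big\},\qquad
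v_P(M)=\min_X\Big\{\tfrac12\|X-M\|^2+P(X)\Big\}
\end{equation}
have the same global solutions. A family $(P_{\bf n})$, with one function for each format, is tame if there is a constant $c$ such that $|P_{\bf n}(X)-P_{\bf n}(Y)|\le\lambda_0/4$ whenever $b\ge1$, $\|X\|\le2^b$ and $\|X-Y\|\le2^{-(N+b)^c}$.
\end{definition}

Lipschitz constants $2^{{\rm poly}(N)}$ give a tame family. So do H\"older constants of that size with exponents $1/{\rm poly}(N)$.

\begin{theorem}\label{main}
The following dichotomy holds.
\begin{itemize}
\item[(a)] Suppose that $\cT$ is nested. Then $\dist(X,\Lambda_t)\le\sum_\tau\dist(X,\Lambda_t^\tau)$ in every format, and $P_\varrho$ is an equivalent surrogate for $\varrho\ge3a\overline R^{1/2}/\lambda_0$. In particular, there is a tame family of equivalent surrogates that can be evaluated in polynomial time.
\item[(b)] Suppose that $\cT$ is not nested. Then no local H\"older version of this error bound holds with an exponent independent of the format, and in some format no $P_\varrho$ is an equivalent surrogate. Moreover, for every tame family of equivalent surrogates, it is $\ER$-hard to compute $P_{\bf n}(M)$ within $\lambda_0/4$, given ${\bf n}$ and a rational $M$.
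\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec3}, and part (b) in Sections \ref{sec4} and \ref{sec5}. We first record that equal solution sets force equal optimal values.

\begin{lemma}\label{values}
If $P$ is an equivalent surrogate, then $v_P=v_R$.
\end{lemma}
\begin{proof}
Since $R$ is nonnegative and lower semicontinuous, the problems \eqref{prox} have a common solution for every $M$. The functions $\frac12\|M\|^2-v_R(M)$ and $\frac12\|M\|^2-v_P(M)$ are finite and are suprema of affine functions, and a common solution is a subgradient of both at $M$. On every line these two convex functions therefore have the same derivative almost everywhere, so they differ by a constant. At $M=0$ the common solution is $0$ and both values vanish.
\end{proof}

Next we list the ways in which separations can cross. To \emph{restrict} to a set of modes means to give dimension one to all other modes.

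\begin{lemma}\label{patterns}
Two crossing separations restrict, on a suitable set of modes and in some order, to one of the following pairs:
\begin{itemize}
\item[(I)] on two modes, the zero-norm and the rank;
\item[(II)] on three modes, the total rank of the slices with the first index fixed, and the total rank of the slices with the second index fixed;
\item[(III)] on three modes, the total rank of the slices with the first index fixed, and the rank of the unfolding $1|23$;
\item[(IV)] on four modes, the ranks of the unfoldings $12|34$ and $13|24$.
\end{itemize}
\end{lemma}
\begin{proof}
Give a mode the sign $s=+1$, $-1$ or $0$ according as it lies in $A$, $B$ or $S$, and define $s'$ likewise for the second separation. The inclusions $A\subseteq A'$ and $B\supseteq B'$ say that $s\le s'$ on every mode. So crossing means that for each $(\epsilon,\epsilon')\in\{\pm1\}^2$ some mode has $\epsilon s+\epsilon's'>0$.

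If the sign pairs $(0,+)$ and $(0,-)$ both occur, or $(+,0)$ and $(-,0)$ both occur, we get (I). Otherwise, after swapping sides, the only pairs with exactly one zero that can occur are $(0,+)$ and $(+,0)$. If both do, then $(-,-)$ must also occur, which gives (II). If just one does, say $(0,+)$, then $(+,-)$ and $(-,-)$ must occur, which gives (III). If neither does, all four pairs $(\pm,\pm)$ must occur, which gives (IV).
\end{proof}

\section{Equivalent L-surrogates of nested regularizers}\label{sec3}

The \emph{$\tau$-truncation} of $X$ is obtained by taking an SVD of every slice and keeping the $t_\tau$ largest singular values overall. By the Eckart--Young theorem it is a nearest point of $\Lambda_t^\tau$, at distance $(\sum_{i>t_\tau}\sigma_i(X^\tau)^2)^{1/2}$.

\begin{lemma}\label{trunc}
Let $\cT$ be nested, and let $X'$ be obtained from $X$ by applying all the $\tau$-truncations in succession, in any order. Then $X'\in\Lambda_t$ and
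\[
\|X-X'\|\le\sum_\tau\dist(X,\Lambda_t^\tau)\le|\cT|\,\dist(X,\Lambda_t).
\]
\end{lemma}
\begin{proof}
Take $\tau,\tau'\in\cT$, with sides chosen so that $A\subseteq A'$ and $B\supseteq B'$. Then $S\subseteq A'\cup S'$. The $\tau$-truncation applies to the modes in $A$ an orthogonal projector that depends on the indices in $S$. Once the indices in $S'$ are fixed, this is an orthogonal projector on the modes in $A'$, and it does not depend on the indices in $B'$. So $X^{\tau'}$ is multiplied on the left by an orthogonal projector, and none of its singular values increases.

Consequently, each step preserves the constraints already achieved, and the step for $\tau$ has length at most $\dist(X,\Lambda_t^\tau)$. The last inequality holds because $\Lambda_t\subseteq\Lambda_t^\tau$.
\end{proof}

\begin{theorem}\label{positive}
Let $\cT$ be nested.
\begin{itemize}
\item[(a)] If $f$ is Lipschitz with constant $L_f$, $\nu>0$ and $\varrho>a\nu L_f/\lambda_0$, then $\nu f+R$ and $\nu f+P_\varrho$ have the same infimum and the same global minimizers.
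\item[(b)] If $\varrho\ge3a\overline R^{1/2}/\lambda_0$, then $P_\varrho$ is an equivalent surrogate.
\end{itemize}
\end{theorem}
\begin{proof}
Put $L=\varrho\lambda_0/a$ and $P=P_\varrho$. Given $X$, let $t_\tau$ be the number of $i$ with $\varrho\sigma_i(X^\tau)\ge a$. Lemma \ref{trunc} gives $X'\in\Lambda_t$ with $\|X-X'\|\le\sum_\tau\sum_{i>t_\tau}\sigma_i(X^\tau)$. By \eqref{theta},
\begin{equation}\label{key}
R(X')+L\|X-X'\|\le P(X)\le R(X).
\end{equation}

{\bf(a)} From \eqref{key} we obtain
\[
\nu f(X')+R(X')+(L-\nu L_f)\|X-X'\|\le\nu f(X)+P(X)\le\nu f(X)+R(X).
\]
So the infima agree, and every minimizer of $\nu f+R$ minimizes $\nu f+P$. If $X$ minimizes $\nu f+P$, the first inequality forces $X'=X$ and shows that $X$ minimizes $\nu f+R$.

{\bf(b)} Both values in \eqref{prox} are at most $\overline R$, so it suffices to consider $X$ with $\frac12\|X-M\|^2+P(X)\le\overline R$. Then $\|X-M\|\le(2\overline R)^{1/2}$ and $\|X-X'\|\le\overline R/L\le\overline R^{1/2}/3$. Passing from $X$ to $X'$ thus raises the loss by at most $2\overline R^{1/2}\|X-X'\|\le\frac23L\|X-X'\|$, and the argument of (a) applies.
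\end{proof}

The function $P_\varrho$ has Lipschitz constant at most $\varrho\sqrt N\sum_\tau\lambda_\tau$. For $\phi(z)=z$ we have $\theta(s)=\min(1,s)$, and $P_\varrho$ is evaluated by computing singular values. This proves Theorem \ref{main}(a). Note that the threshold in Theorem \ref{positive}(a) does not depend on the format.

\section{Polynomial systems encoded by crossing regularizers}\label{sec4}

Let $h=(h_1,\ldots,h_m)$ be integer polynomials of degree at most two in a vector $y$, and let $\kappa\ge1$ be an integer. With the quadratic forms $\widetilde h_i(\epsilon,y)=\epsilon^2h_i(y/\epsilon)$, define
\[
F(w)=\sum_i\widetilde h_i\big(\eta^{2^\kappa},y\big)^2\quad{\rm for}\ w=(\eta,y),\qquad
\cQ=\big\{w:|\eta|\le\tfrac12,\ \|y\|\le\tfrac12\big\}.
\]
We call $h$ infeasible if it has no common real zero. In that case $F(w)=0$ forces $\eta=0$.

Let $\ell$ be $\kappa$ plus the bit size of $h$. The letter $\Gamma$ denotes a number $2^{\ell^C}$, where the integer $C$ depends only on $\cT$ and may be increased finitely many times. A polynomial map on $\cQ$ is \emph{explicit} if it has ${\rm poly}(\ell)$ coordinates, its norm and Lipschitz constant are at most $\Gamma$, and it can be evaluated at a rational point to $b$ bits in time polynomial in $\ell$, $b$ and the size of the point.

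\begin{proposition}\label{encode}
Suppose that $\cT$ is not nested. From $(h,\kappa)$ one can construct, in time ${\rm poly}(\ell)$, a format ${\bf n}$, positive integers $t_\tau$ and an explicit map $T:\cQ\to\R^{\bf n}$ with the following properties.
\begin{itemize}
\item[(a)] For all $w\in\cQ$ and $\tau\in\cT$, we have $\sigma_{t_\tau}(T(w)^\tau)\ge1/\Gamma$ and $\sigma_{t_\tau+1}(T(w)^\tau)\le|F(w)|$.
\item[(b)] On $\cU=\{X:\dist(X,T(\cQ))<1/\Gamma\}$ there is an analytic function $\chi$ with $\|\nabla\chi\|\le\Gamma$ and $\chi(T(\eta,y))=\eta$. If $h$ is infeasible, then $\chi$ vanishes on $\cU\cap\Lambda_t$.
\end{itemize}
\end{proposition}

The proof starts from a configuration of points and hyperplanes, which is built in Appendix A.

\begin{lemma}\label{incidence}
In time ${\rm poly}(\ell)$ one can construct explicit row vectors $c_u(w)$, $u\in\cI$, and column vectors $b_v(w)$, $v\in\cJ$, of a common length $r$, together with a set $Z\subseteq\cI\times\cJ$ and a $2\times2$ minor $\mu$ of $\cI\times\cJ$ matrices. The matrix $G(w)=(c_ub_v)_{u,v}$ has the following properties on $\cQ$.
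\begin{itemize}
\item[(a)] The $r$ unit vectors occur among the $c_u$ and among the $b_v$.
\item[(b)] The entries outside $Z$ have modulus at least $1$. The entries in $Z$ vanish, except for one that equals $F(w)$. Neither the row nor the column of this entry belongs to a unit vector.
\item[(c)] Each $c_u$ has a coordinate that is identically $1$. There is a set $\cJ_u$ of $r-1$ indices $v$, with $(u,v)\in Z$ and $c_ub_v\equiv0$, such that the $b_v$ with this coordinate deleted form a matrix of determinant $\pm1$.
\item[(d)] $\mu(G(w))=\eta$. If $h$ is infeasible, then $\mu(G')=0$ for every matrix $G'$ of rank at most $r$ whose set of zero entries is exactly $Z$.
\end{itemize}
\end{lemma}

To prove Proposition \ref{encode}, choose among all the patterns of Lemma \ref{patterns} that occur in $\cT$ one with the fewest modes, and restrict to these modes. In each case we shall define $T$ and $t$, verify (a) for \emph{every} member of $\cT$, and give a map $\cD$ such that
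\begin{equation}\label{decode}
\cD(T(w))=G(w),\qquad
X\in\cU\cap\Lambda_t\ \Longrightarrow\ \rank\cD(X)\le r\ \ {\rm and}\ \ \cD(X)|_Z=0.
\end{equation}
The map $\cD$ will be a bounded number of layers of matrix sums, products, inverses and contour integrals of resolvents. At $T(w)$, each inverse involved has norm at most $\Gamma$. By the Neumann series, after increasing $\Gamma$, the map $\cD$ is analytic on $\cU$, the entries of $\cD(X)$ outside $Z$ are nonzero there, and $\chi=\mu\circ\cD$ has gradient of norm at most $\Gamma$. Part (b) then follows from Lemma \ref{incidence}(d). Statements below that a quantity stays close to its value at $T(w)$ are justified in the same way.

\subsection{Two modes}

For pattern (I), take $T=G$ and let $\cD$ be the identity. The matrix $G$ has rank $r$ and contains $I_r$, so we set $t_\tau=r$ for the rank. For the zero-norm, $t_\tau$ is the number of positions outside $Z$. Every other separation counts nonzero rows, counts nonzero columns, or tests whether $X\ne0$. Each of its groups contains an entry of modulus at least $1$, and we let $t_\tau$ be the number of groups. This gives (a).

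A nearby matrix is nonzero outside $Z$. If it lies in $\Lambda_t$, it must therefore vanish on $Z$, and \eqref{decode} holds.

\subsection{Three modes}

One tensor serves for both (II) and (III). Its modes are indexed by the disjoint union $\cI\sqcup\cJ$, by $\cJ$, and by the $r$ coordinates. With the first index fixed, its slices are the $r\times|\cJ|$ matrices
\[
T_v=b_ve_v^{\top}\quad(v\in\cJ),\qquad
T_u=\sum_{v:\,(u,v)\in Z}b_ve_v^{\top}\quad(u\in\cI).
\]
The support of $T(w)$ is constant and its nonzero entries have modulus at least $1$. This gives (a) for all group zero-norms. There are six other separations.
\begin{itemize}
\item The three unfoldings have ranks $|\cJ|$, $|\cJ|$ and $r$. For the first, note that the $T_v$ span all the slices. In each unfolding, the slices $T_v$ supply a submatrix of that rank whose nonzero singular values are at least $1$.
\item Every slice with the second index fixed has rank one and norm at least $1$.
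\item The slice with third index $k$ contains the diagonal matrix with entries $(b_v)_k$, and its column $v$ vanishes when $(b_v)_k=0$. So it has constant rank, and its nonzero singular values are at least $1$.
\item Each $T_v$ has rank one and norm at least $1$. By Lemma \ref{incidence}(c), each $T_u$ has a minor of order $r-1$ equal to $\pm1$, so $\sigma_{r-1}(T_u)\ge1/\Gamma$ after increasing $\Gamma$. Also $\sigma_r(T_u)\le\|c_uT_u\|/\|c_u\|\le|F|$. Here we take $t_\tau=|\cJ|+(r-1)|\cI|$.
\end{itemize}
In the first three items $t_\tau$ is the constant rank of $T(w)^\tau$. This proves (a).

For $X\in\cU$, let $b'_v$ be column $v$ of the slice $X_v$. Let $c'_u$ be the row vector that annihilates the $b'_v$ with $v\in\cJ_u$ and equals $1$ at the coordinate in Lemma \ref{incidence}(c). Put $\cD(X)=(c'_ub'_v)$. Then $\cD(T(w))=G(w)$ and $\rank\cD(X)\le r$.

Now let $X\in\cU\cap\Lambda_t$. No slice can have a smaller rank than the one assigned to it above, so $\rank X_v=1$ and $\rank X_u=r-1$. We claim that
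\begin{equation}\label{range}
b'_v\in{\rm range}\,X_u\qquad{\rm for\ all}\ (u,v)\in Z.
\end{equation}
In pattern (II), the slice with second index $v$ has rank one. Column $v$ of $X_u$ is close to $b_v$, so it is a nonzero multiple of $b'_v$, and \eqref{range} follows.

In pattern (III), write $X_v=b'_v\beta_v^{\top}$. The $\beta_v$ are close to the $e_v$ and hence independent. The $X_v$ are independent too, and the first unfolding has rank at most $|\cJ|$, so $X_u=\sum_vz_vb'_v\beta_v^{\top}$ for some scalars $z_v$. For $(u,v)\in Z$ the coefficient $z_v$ is close to $1$. Applying $X_u$ to the basis dual to $(\beta_v)$ gives \eqref{range}.

The $b'_v$ with $v\in\cJ_u$ are independent, so they span the range of $X_u$. By \eqref{range}, $c'_ub'_v=0$ on $Z$. This proves \eqref{decode}.

\subsection{Four modes}

In pattern (IV), the two rank constraints express that certain matrices commute. Number $\cI$ and $\cJ$ from $1$, so that $c_1$ and $b_1$ are the same unit vector. For $v\in\cJ$ and $u\in\cI$, put
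\[
W_{00}=\R^r,\qquad W_{v0}=W_{0u}=\R,\qquad
W_{vu}=\begin{cases}\{0\}&{\rm if}\ (u,v)\in Z,\\ \R&{\rm otherwise}.\end{cases}
\]
Let $\R^n=\bigoplus_{p,q}W_{pq}$. On this space let $U_0=V_0=I$, and let $U_1$ and $V_1$ multiply $W_{pq}$ by $p$ and by $q$, respectively. The only nonzero blocks of $U_2$ and $V_2$ are
\[
U_2:\ W_{v0}\xrightarrow{\,b_v\,}W_{00},\quad W_{vu}\xrightarrow{\,G_{uv}\,}W_{0u};\qquad
V_2:\ W_{00}\xrightarrow{\,c_u\,}W_{0u},\quad W_{v0}\xrightarrow{\,1\,}W_{vu},
\]
where blocks involving $W_{vu}$ are present only for $(u,v)\notin Z$. Since $U_2$ preserves $q$, it commutes with $V_1$. Since $V_2$ preserves $p$, it commutes with $U_1$. The products $V_2U_2$ and $U_2V_2$ have nonzero blocks only from $W_{v0}$ to $W_{0u}$. There the first equals $G_{uv}$, while the second equals $G_{uv}$ outside $Z$ and $0$ on $Z$. Thus $U_iV_j=V_jU_i$ for all $i,j$, except in one entry where the difference has modulus $|F|$.

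Let $T\in\R^{n\times3\times3\times n}$ have the $n\times n$ blocks $T_{ij}=U_iV_j$, where $i,j\in\{0,1,2\}$ are the second and third indices. Its unfolding $12|34$ is the block column $(U_i)$ times the block row $(V_j)$. Up to the exceptional entry, its unfolding $13|24$ is the block column $(V_j)$ times the block row $(U_i)$. Both contain $I_n$, so (a) holds for them with $t_\tau=n$.

For the other members of $\cT$ we use that no smaller pattern occurs. Any two of the four modes are separated by $12|34$ or by $13|24$, so $|S|\ge2$ would give pattern (I). If $|S|=1$, assume by symmetry that $S=\{1\}$. The member can separate neither $3$ from $4$ nor $2$ from $4$, since this would give pattern (III). So it just counts the nonzero slices along one mode. It is therefore enough to show that the four one-mode unfoldings and the unfolding $23|14$ have full row rank, with singular values bounded away from zero. All remaining $t_\tau$ can then be taken maximal.

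For modes $1$ and $4$ this follows from $T_{00}=I$. For the rest, compress the blocks to the four coordinates given by $b_1\in W_{00}$, $W_{10}$, $W_{01}$ and $W_{11}$. In terms of the $2\times2$ matrix units $E_{pq}$, $p,q\in\{0,1\}$, the nine compressed blocks are
\[
\{I,E_{11},E_{01}\}\otimes\{I,E_{11},E_{10}\}.
\]
They are linearly independent and do not depend on the input. This proves (a).

For $X\in\cU$, put $U'_i=X_{00}^{-1}X_{i0}$ and $V'_j=X_{00}^{-1}X_{0j}$. Let $\Pi'_p$ be the spectral projector of $U'_1$ obtained by integrating its resolvent over $|z-p|=\frac12$. Define $\Sigma'_q$ from $V'_1$ in the same way, and let $\Pi_p,\Sigma_q$ be the corresponding projectors of $U_1,V_1$. All of these are real. Set
\[
J=\sum_{p,q}\Pi'_p\Sigma'_q\Pi_p\Sigma_q,\qquad
\widetilde U=J^{-1}U'_2J,\qquad \widetilde V=J^{-1}V'_2J.
\]
Let $b'_v$ be the block of $\widetilde U$ from $W_{v0}$ to $W_{00}$, let $c'_u$ be the block of $\widetilde V$ from $W_{00}$ to $W_{0u}$, and put $\cD(X)=(c'_ub'_v)$. Its rank is at most $r$. At $X=T(w)$ we have $J=I$, so $\cD(T(w))=G(w)$.

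Finally let $X\in\cU\cap\Lambda_t$. The Schur complement of $X_{00}$ vanishes in both unfoldings, so
\[
X_{i0}X_{00}^{-1}X_{0j}=X_{ij}=X_{0j}X_{00}^{-1}X_{i0}.
\]
Hence every $U'_i$ commutes with every $V'_j$. In particular $\Pi'_p$ commutes with $\Sigma'_q$, which gives $\Pi'_pJ=J\Pi_p$ and $\Sigma'_qJ=J\Sigma_q$. It follows that $\widetilde U$ preserves $q$, that $\widetilde V$ preserves $p$, and that $\widetilde V\widetilde U=\widetilde U\widetilde V$. Compare the blocks from $W_{v0}$ to $W_{0u}$ in this identity. On the left the only intermediate space is $W_{00}$, and the block is $c'_ub'_v$. On the right the only intermediate space is $W_{vu}$, which is zero for $(u,v)\in Z$. This proves \eqref{decode} and completes the proof of Proposition \ref{encode}.\hfill$\Box$

\section{Obstructions to L-surrogates of crossing regularizers}\label{sec5}

In this section $\cT$ is not nested. Given the output of Proposition \ref{encode}, put $\omega=\sum_\tau\lambda_\tau t_\tau$. Let $\Delta$ be the least positive integer with $\Delta^2/2\ge\omega+\lambda_0$, and let $\gamma=2\Gamma(\Delta+2)$. If $w\in\cQ$ and $\|X-\gamma T(w)\|<\Delta+2$, then $\rank X^\tau\ge t_\tau$ for all $\tau$ by Proposition \ref{encode}(a). For such $X$ we therefore have
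\begin{equation}\label{gap}
R(X)=\omega\ \ {\rm if}\ X\in\Lambda_t,\qquad R(X)\ge\omega+\lambda_0\ \ {\rm if}\ X\notin\Lambda_t.
\end{equation}

\subsection{Concave penalties of the singular values}

The first result needs no complexity assumption.

\begin{theorem}\label{concave}
For every $\alpha\in(0,1]$ there are a format with $N\le{\rm poly}(\log(2/\alpha))$, a vector $t$, and tensors $M$ and $X^*\in\Lambda_t$ such that the following statements hold.
\begin{itemize}
\item[(a)] No bound $\dist(X,\Lambda_t)\le C\sum_\tau\dist(X,\Lambda_t^\tau)^\alpha$ holds near $X^*$.
\item[(b)] $X^*$ is the unique global minimizer of $\frac12\|X-M\|^2+R(X)$.
\item[(c)] $X^*$ is not a local minimizer of $\frac12\|X-M\|^2+\sum_\tau\sum_i\vartheta_\tau(\sigma_i(X^\tau))$ for any concave nondecreasing functions $\vartheta_\tau$ with $\vartheta_\tau(0)=0$ and $\vartheta_\tau(s)=O(s^\alpha)$ as $s\downarrow0$. This includes $P_\varrho$ for all $\phi$ and $\varrho$.
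\end{itemize}
\end{theorem}
\begin{proof}
Let $h$ consist of the constant polynomial $1$, with no variables $y$, and take the least $\kappa\ge1$ with $\alpha2^{\kappa+2}>1$. Then $h$ is infeasible and $F(\eta)^\alpha=|\eta|^{\alpha2^{\kappa+2}}=o(\eta)$. Put $X^*=\gamma T(0)$, which lies in $\Lambda_t$.

{\bf(a)} Proposition \ref{encode} gives $\dist(T(\eta),\Lambda_t)\ge|\eta|/\Gamma$ and $\dist(T(\eta),\Lambda_t^\tau)\le\sqrt N F(\eta)$. Scale by $\gamma$ and let $\eta\downarrow0$.

{\bf(b)} Let $g=\nabla\chi(T(0))$ and $M=X^*+\delta g$, with $\delta>0$ small. Since $\chi$ vanishes on $\cU\cap\Lambda_t$, Taylor's formula gives a constant $C$ such that $|\langle g,X-X^*\rangle|\le C\|X-X^*\|^2$ for $X\in\Lambda_t$ with $\|X-X^*\|<\Delta+2$. For these $X$ we have $R(X)=\omega$ and
\[
\tfrac12\|X-M\|^2-\tfrac12\|X^*-M\|^2\ge\big(\tfrac12-\delta C\big)\|X-X^*\|^2.
\]
If $\delta\|g\|\le1$, then \eqref{gap} and the choice of $\Delta$ show that every other $X$ has objective value at least $\omega+\lambda_0$. So (b) holds once also $\delta C<\frac12$ and $\delta^2\|g\|^2<2\lambda_0$.

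{\bf(c)} Suppose that $X^*$ is a local minimizer. Since $R$ is constant on the open ray through $X^*$, part (b) gives $\langle M-X^*,X^*\rangle=0$. Along $(1-\epsilon)X^*$ the loss thus rises by $O(\epsilon^2)$. By concavity, each nonzero singular value $\sigma$ of $(X^*)^\tau$ lowers the penalty by at least $\epsilon\sigma(\vartheta_\tau)'_-(\sigma)$. All these left derivatives must vanish, so $\vartheta_\tau$ attains its maximum at each of the $t_\tau$ nonzero singular values.

Consequently the penalty at $\gamma T(\eta)$ exceeds that at $X^*$ by at most $O(F(\eta)^\alpha)=o(\eta)$. Differentiating $\chi(T(\eta))=\eta$ gives $\langle g,T'(0)\rangle=1$, so the loss falls by $\delta\gamma\eta+O(\eta^2)$. This is a contradiction for small $\eta>0$.
\end{proof}

\subsection{Arbitrary surrogates}

We use the following result of Schaefer \cite{Schaefer}: it is $\ER$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball. By adding a slack variable $y_0$ and the equation $\|y\|^2+y_0^2=1$, we may assume that all common zeros have norm one.

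\begin{theorem}\label{hard}
Each of the following tasks, for a given rational tensor $M$, is $\ER$-hard:
\begin{itemize}
\item[(a)] to compute $P_{\bf n}(M)$ within $\lambda_0/4$, for any fixed tame family of equivalent surrogates;
\item[(b)] to compute $v_R(M)$ within $\lambda_0/4$;
\item[(c)] given also $t$, to compute $\dist(M,\Lambda_t)$ within a factor $2^{N^c}$, for any fixed $c$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $h$ be an instance as above, and let $\kappa$ be its bit size, which we may assume to be large. Put $\varepsilon=2^{-\kappa^{c'}}$, where $c'$ is a large integer constant. In polynomial time compute a rational $M$ with $\|M-\gamma T(\frac12,0)\|\le\varepsilon$. The numbers $N$, $\log\gamma$ and $\log\|M\|$ are bounded by a polynomial in $\kappa$ that does not depend on $c'$. Write $P=P_{\bf n}$.

\medskip
\noindent
{\bf Case 1: $h$ is infeasible.} We have $\chi(T(\frac12,0))=\frac12$ and $\|\nabla\chi\|\le\Gamma$, so $\chi$ has no zero at distance less than $1/(2\Gamma)$ from $T(\frac12,0)$. Hence the cone $\Lambda_t$ has no point within distance $\Delta+1$ of $M$. By \eqref{gap}, the choice of $\Delta$ and Lemma \ref{values},
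\begin{equation}\label{no}
\dist(M,\Lambda_t)\ge1,\qquad P(M)\ge v_P(M)=v_R(M)\ge\omega+\lambda_0.
\end{equation}

\noindent
{\bf Case 2: $h$ has a common zero $\overline y$.} Let $w^*=(\frac12,2^{-2^\kappa}\overline y)$ and $X^*=\gamma T(w^*)$. Then $F(w^*)=0$, so $X^*\in\Lambda_t$ and $R(X^*)=\omega$. For large $\kappa$,
\[
\|X^*-M\|\le\varepsilon+\gamma\Gamma2^{-2^\kappa}\le2\varepsilon.
\]
By \eqref{gap} and the choice of $\Delta$, the point $X^*$ solves the first problem in \eqref{prox} with data $X^*$. It therefore solves the second, and Lemma \ref{values} gives $P(X^*)=v_R(X^*)=\omega$. If $c'$ is large enough, tameness yields
\begin{equation}\label{yes}
\dist(M,\Lambda_t)\le2\varepsilon,\qquad P(M)\le\omega+\lambda_0/4,\qquad v_R(M)\le\omega+2\varepsilon^2\le\omega+\lambda_0/4.
\end{equation}
For large $c'$, each of the three approximations distinguishes \eqref{no} from \eqref{yes}. The statements about $v_R$ and the distance do not use $P$.
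\end{proof}

Theorems \ref{concave} and \ref{hard} prove Theorem \ref{main}(b). The next corollary shows that a complexity assumption cannot be avoided.

\begin{corollary}\label{iff}
A tame family of equivalent surrogates that can be evaluated in polynomial time exists if and only if ${\rm P}=\ER$.
\end{corollary}
\begin{proof}
Necessity is Theorem \ref{hard}(a). Conversely, let $L=\lceil3\overline R^{1/2}\rceil$ and consider the Lipschitz envelope $P(X)=\min_Y\{R(Y)+L\|X-Y\|\}$. It is $L$-Lipschitz and satisfies \eqref{key}, so the proof of Theorem \ref{positive}(b) shows that it is an equivalent surrogate. For rational $X$ and $\beta$, the inequality $P(X)\le\beta$ is an existential sentence of polynomial size: take a disjunction over the rank vectors $t$ and express each rank bound by a factorization. If ${\rm P}=\ER$, bisection evaluates $P$ in polynomial time.
\end{proof}

An exact penalty may have extra variables and may depend on the data. This does not remove the obstruction.

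\begin{corollary}\label{lifted}
Suppose that for some integer constant $c$, every rational $M$ of bit size $b$ is assigned a $2^{b^c}$-Lipschitz function $\Psi_M$ on $[0,1]^{b^c}$ with minimum $v_R(M)$. Suppose also that $\Psi_M(z)$ can be computed within $\lambda_0/8$ in polynomial time from $M$ and a rational $z$. Then ${\rm NP}=\ER$.
\end{corollary}
\begin{proof}
Under \eqref{yes}, rounding a minimizer gives a point $z$ of polynomial bit size with $\Psi_M(z)\le\omega+\lambda_0/2$. Under \eqref{no}, $\Psi_M\ge\omega+\lambda_0$ everywhere. So $z$ is a certificate, checkable in polynomial time, for an $\ER$-complete problem.
\end{proof}

\section{Application to matrix and tensor models}\label{sec6}

For matrices, the only crossing pair consists of the rank and the zero-norm. Thus the rank plus the numbers of nonzero rows and columns has the exact surrogates of Theorem \ref{positive}. On the other hand, Theorem \ref{concave} shows that the MPEC of
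\[
\min_{X\in\Omega}\big\{\nu f(X)+\rank(X)+\lambda\|X\|_0\big\}
\]
need not be uniformly partial calm, even for a least squares loss and a large ball $\Omega$. Indeed, uniform partial calmness would make $X^*$ a minimizer of $\nu f+P_\varrho$ over $\Omega$ for some $\varrho$. This answers the question in \cite[Section 6]{LBP}. Corollaries \ref{iff} and \ref{lifted} show that, under the stated complexity assumptions, a different mechanism cannot repair the failure.

\medskip

For tensors, the unfoldings of the Tucker, tensor-train and hierarchical formats are nested, and they stay nested if one adds the number of nonzero slices along any mode. The cyclic unfoldings used in tensor-ring completion \cite{YLZZ} cross, as $12|34$ and $23|41$ already do. For any family of unfoldings, Lemma \ref{trunc} and Theorem \ref{hard}(c) leave only two possibilities. Either successive SVDs approximate the best error within the factor $|\cT|$, or no polynomial-time algorithm approximates it within $2^{N^c}$ unless ${\rm P}=\ER$. The second possibility occurs already in the formats $n\times3\times3\times n$.

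\section{Conclusion}

We have shown that nestedness decides whether a simultaneous rank and zero-norm model has a Lipschitz error bound and whether the surrogates of \cite{LBP} are exact. Unless ${\rm P}=\ER$, it also decides whether there is an efficient quasi-optimal truncation, or a tractable equivalent surrogate of any form. The negative results concern worst-case data and exact rank bounds. They leave open what is possible when the ranks may be exceeded by a constant factor.

\bigskip
\noindent
{\bf\large Appendix A}

\medskip

We prove Lemma \ref{incidence} in three steps.

\medskip
\noindent
{\bf Step 1: a system in positive variables.} Compute $F$ from $1$, $\eta$ and the coordinates of $y$ by ${\rm poly}(\ell)$ additions, subtractions and multiplications, using binary expansions for the coefficients and $\kappa$ squarings for $\eta^{2^\kappa}$. There is a power of two $K$, with $4\le K\le\Gamma$, such that every input and intermediate result $g$ satisfies $|g|\le K/2$ on $\cQ$.

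Introduce a variable $x_0$ for the number $1$, and obtain a variable for $K$ by repeated doubling. For each $g$ introduce a variable $\widehat g$, intended to equal $g+K$. Impose $\widehat1=K+x_0$ and
\[
\begin{array}{ll}
\widehat g+K=\widehat g_1+\widehat g_2&{\rm if}\ g=g_1+g_2,\\[2pt]
\widehat g+\widehat g_2=\widehat g_1+K&{\rm if}\ g=g_1-g_2,\\[2pt]
\widehat g+K(\widehat g_1+\widehat g_2)=\widehat g_1\widehat g_2+K^2+K\quad&{\rm if}\ g=g_1g_2.
\end{array}
\]
The last equation is $\widehat F=K$. Name every subexpression by a new variable. Give each sum and each product its own fresh copies of the variables it uses, including a copy $x_l$ of $x_0$ for each product, and tie the copies to the originals by equalities. The result is a homogeneous system in $r={\rm poly}(\ell)$ variables, with equations of the forms
\[
x_i=x_j,\qquad x_i+x_j=x_k,\qquad x_ix_j=x_lx_k.
\]
The sums and products use pairwise disjoint sets of distinct variables, and no equality has both its variables in one such set. Number the variables so that $x_1$ stands for $K$ and $x_2$ for $\widehat\eta$.

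The intended values $x(w)$ lie in $[1,4K^2]$ on $\cQ$, and both factors $x_i,x_j$ of each product are at least $2$. They satisfy every equation except the last, whose residual is $F(w)$. Derivatives and rounding errors grow by a factor $O(K^2)$ at each operation, so $x(w)$ is explicit.

Conversely, take any real solution with $x_0\ne0$ and scale it so that $x_0=1$. Its input variables define a point $w$, and induction gives $\widehat g=g(w)+K$ for every $g$. Hence $F(w)=0$. If $h$ is infeasible, then $\eta=0$, that is, $x_1=x_2$.

\medskip
\noindent
{\bf Step 2: the configuration.} Take the unit vectors as rows and as columns, and add the columns ${\bf1}$ and $x=x(w)$. For each equation add the following vectors:
\[
\begin{array}{l|l|l}
{\rm equation}&{\rm rows}&{\rm columns}\\ \hline
x_i=x_j&e_i-e_j&\\
x_i+x_j=x_k&e_k-e_i,\ \ e_k-e_j,\ \ e_k-e_i-e_j&e_i+e_k,\ \ e_j+e_k\\
x_ix_j=x_lx_k&e_i-e_l,\ \ e_k-e_j,\ \ e_j-x_je_l,\ \ e_k-x_je_i&e_l+e_i+x_j(e_j+e_k)
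\end{array}
\]
The entries of $G$ are as follows.
\begin{itemize}
\item A product with a unit vector is $0$, $\pm1$, or a coordinate of $\pm x$.
\item The row of an equality gives $0$ with ${\bf1}$. With $x$ it gives $0$, except that the last equation gives $F$. With a column from the table it gives $0$ or, up to sign, one coordinate of that column.
\item The rows of a sum give $(0,0,-1)$ with ${\bf1}$ and $(x_j,x_i,0)$ with $x$. With their own columns they give $(0,1,0)$ and $(1,0,0)$.
\item The rows of a product give $(0,0,1-x_j,1-x_j)$ with ${\bf1}$ and $(x_i-1,x_j(x_i-1),0,0)$ with $x$. With their own column they give $0$.
\item The rows of a sum or product give $0$ with the columns of any other equation.
\end{itemize}
Let $Z$ consist of the positions of these zeros and of the entry $F$. Then (a) and (b) hold.

For (c), use the coordinate of the first unit vector in the expression of $c_u$. Put into $\cJ_u$ all unit columns outside the support of $c_u$. If $c_u$ is a difference of two unit vectors, add the column ${\bf1}$. If it is the third row of a sum, or one of the last two rows of a product, add the columns of its own equation. After the chosen coordinate is deleted, these $r-1$ columns form a triangular matrix with unit diagonal, up to order.

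\medskip
\noindent
{\bf Step 3: the minor.} Let $\mu$ be the minor in the rows $e_1,e_2$ and the columns ${\bf1},x$. Then $\mu(G(w))=x_2-x_1=\eta$.

Let $G'$ have rank at most $r$ and zero set exactly $Z$. Its block of unit rows and unit columns is diagonal and invertible, so the unit rows span its row space. Hence $G'=(c'_ub'_v)$, where $b'_v$ is column $v$ of the unit rows, and $c'_u$, $b'_v$ have the same supports as $c_u$, $b_v$. Rescale the $r$ coordinates so that the counterpart of ${\bf1}$ equals ${\bf1}$, and let $x'$ be the counterpart of $x$. All coordinates of $x'$ are nonzero.

Any row that was a difference of two unit vectors annihilates ${\bf1}$, so it is still a multiple of that difference. Thus $x'$ satisfies all the equalities, including the last equation. For a sum, the first two rows force its columns to be multiples of $e_i+e_k$ and $e_j+e_k$. These force the third row to be a multiple of $e_k-e_i-e_j$, so $x'_i+x'_j=x'_k$. For a product with column $b'$, the first two rows give $b'_i=b'_l$ and $b'_k=b'_j$. The last two rows annihilate both $b'$ and $x'$, so
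\[
x'_j/x'_l=b'_j/b'_l=b'_k/b'_i=x'_k/x'_i .
\]
Therefore $x'$ solves the system of Step 1. If $h$ is infeasible, then $x'_1=x'_2$, which means $\mu(G')=0$. This proves (d).\hfill$\Box$

\end{document}
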